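# Adaptation to Smoothness in Bandit Tree Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** UCT and AlphaZero's tree search rank the children of a node by an average reward plus a confidence term. Neither is told how smooth the rewards are, and UCT has long been believed to adapt to smoothness by itself. We show that UCT does not adapt and that AlphaZero's rule does. For every $k$, there are concave quadratic functions on which the regret of UCT is almost surely at least $n/\log^{(k)}n$ for all large $n$, where $\log^{(k)}$ is the $k$-fold iterated logarithm. This holds for an open set of Hessians, almost every position of the maximum, and every exploration constant. In contrast, the unmodified AlphaZero rule has regret $\sqrt n\,(\log n)^{O(1)}$ on every infinite tree of near-optimality dimension zero, without knowing its smoothness. Finally, we locate the boundary between the two behaviors. For a regular, subpolynomial confidence sequence $g$, the regret is $n^{1/2+o(1)}$ or better on all these problems if $\log g(t)=(\log t)^{1-o(1)}$. Otherwise it is $n^{1-o(1)}$ along a subsequence, already on concave quadratics.

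## 1 Introduction

Bandit based tree search is used on trees far too large to enumerate, so it can succeed only by exploiting regularity of the rewards. Its best known instances, UCT [KS06] and the search of AlphaZero [S+18], contain no model of this regularity. This paper asks whether they exploit it anyway. Both are instances of Algorithm 1.

> **Algorithm 1: Bandit search in a growing tree**
>
> For $n=1,2,\dots$
> 1. Set $i$ to the root. While $i$ has been visited in an earlier round, replace it by its child $j$ with the largest value $B_j$.
> 2. Choose a point $x_n$ in the cell of $i$ and receive a reward $Y_n$.
> 3. For each node $j$ of the trajectory, including the last, update its number of visits $n_j$ and its average reward $X_j$.

For a child $j$ of a node $i$, a *confidence sequence* $g$ defines

$$B_j=X_j+\sqrt{g(n_i)/n_j},\qquad B_j=+\infty\ \text{ if } n_j=0. \tag{1}$$

UCT is the case $g(t)=c\log t$. AlphaZero uses a variant of a rule of Rosin [R11], known as PUCT:

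$$B_j=X_j+cP_j\frac{\sqrt{n_i}}{1+n_j}. \tag{2}$$

Here the prior weights satisfy $0<P_{\min}\le P_j\le1$, and $X_j$ is any nonnegative number while $n_j=0$. In both rules $c>0$ is arbitrary.

We consider max search in an infinite binary tree. Each node is identified with a cell of a search space, and its children partition that cell. An unknown function $f$ attains its maximum $\mu^*$ at a point $x^*$. The reward $Y_n\in[0,1]$ has conditional mean $f(x_n)$ given the past and $x_n$. The *loss* is $\ell=\mu^*-f$ and the *pseudo-regret* is

$$\bar R_n=\sum_{t\le n}\ell(x_t).$$

All results hold for any tie-breaking, any way of choosing $x_n$ in its cell, and any reward distributions, including noiseless ones.

The main example is the *dyadic tree* on $[0,1]^p$, which bisects the coordinates in cyclic order. We call $f$ *locally quadratic with form $Q$* if it is continuous, $x^*$ is its only maximizer, and $\ell(x)=Q(x-x^*)+o(\|x-x^*\|^2)$ with $Q$ positive definite.

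Coquelin and Munos [CM07] recorded the belief that UCT adapts to the effective smoothness of a tree. They also built a deceptive chain of depth $D$ on which its initial phase lasts for a tower of exponentials in $D$. Orseau and Munos [OM24] corrected that proof and added a doubly exponential bound for (2). These examples describe a transient phase on a specially built finite tree, and leave open what happens on smooth functions. In the other direction, Shah, Xie and Xu [SXX20] proved polynomial rates for polynomial confidence terms on trees of fixed depth.

Guarantees that exploit smoothness have been obtained by changing the algorithm. BAST [CM07] and HOO [BMSS11] add a known smoothness bound to the $B$ values. POO [GVM15] and StroquOOL [BGV19] adapt to unknown smoothness for the simple regret. For the cumulative regret, adaptation is impossible in general [LC18, H19], but purpose-built algorithms achieve $\tilde O(\sqrt n)$ on classes of near-optimality dimension zero [B15, LC18]. Our question concerns the rules (1) and (2) themselves.

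Section 2 shows that UCT converges at an iterated logarithmic rate on an open set of concave quadratics. Section 3 gives an upper bound, valid for any confidence term, in which the depth of the tree is replaced by the number of branches competing with the optimal one. Section 4 deduces that (2) has regret $\tilde O(\sqrt n)$ on the class where a correctly tuned HOO has this guarantee. The order $\sqrt n$ is already minimax optimal for noisy quadratics [Sh13]. Section 5 determines how fast $g$ must grow for (1) to adapt.

**Additional notations.** Let $v_d$ be the node of depth $d$ containing $x^*$, and let $s_d$ be its sibling. Over the first $m$ visits to a node $i$, let $R_i(m)$ be the sum of the losses and $\xi_i(m)$ the sum of the errors $f(x_t)-Y_t$. Thus

$$\mu^*-X_i=\big(R_i(n_i)+\xi_i(n_i)\big)/n_i .$$

Statements about all $m$ refer to the counts reached during the run. We use one concentration bound.

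**Proposition 1.** *For every node $i$ and $z\ge1$, with probability at least $1-4z^{-2}$,*

$$|\xi_i(m)|\le\sqrt{2m\log(z\log_2(2m))}\qquad\text{for all } m\ge1 .$$

*Proof.* The sequence $\xi_i$, kept constant after the last visit if there is one, is a martingale. Its increments lie in predictable intervals of length one. By the maximal Azuma–Hoeffding inequality, $\max_{m\le2^l}|\xi_i(m)|$ exceeds $\sqrt{2^l\log(zl)}$ with probability at most $2(zl)^{-2}$. Sum over $l\ge1$, and use the $l$-th bound for $2^{l-1}\le m<2^l$. ∎

## 2 Lower regret bound for UCT

The *recommended cell* is the one reached from the root by repeatedly moving to a most visited child, as long as a visited child exists.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. For every $k\ge2$ and $p\ge C_0k^2\log k$, there are a nonempty open cone $\mathcal U$ of positive definite forms on $\mathbb R^p$ and a set $\mathcal N\subset[0,1]^p$ of full measure such that, if $f$ is locally quadratic with $Q\in\mathcal U$ and $x^*\in\mathcal N$, then UCT on the dyadic tree, with any $c>0$, almost surely satisfies*

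$$\bar R_n\ge\frac{n}{\log^{(k-1)}n}\qquad\text{for all large } n .$$

*Moreover, for all large $n$, every point of the recommended cell has loss at least $1/\log^{(k-1)}n$.*

In particular, the theorem applies to $f(x)=1-Q(x-x^*)$ for all small enough $Q\in\mathcal U$.

The tower arises from the same recursion as in [CM07]. There, the deceptive branches have constant rewards, which is impossible for a strictly concave function. Here UCT has to optimize quickly inside each deceptive branch while failing in the adjacent optimal one. We show that coordinates of small curvature force UCT to descend greedily on cell averages. We then choose a quadratic that misleads this descent $k$ times along the optimal branch, and nowhere else that matters.

For use in Section 5, we treat general confidence sequences. Call $g:[1,\infty)\to(0,\infty)$ *admissible* if

- $\chi(x)=\log g(e^x)$ is concave and differentiable;
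- $g(t)\ge c\log t$ for some $c>0$;
- $g(t)=t^{o(1)}$.

Then $\chi'>0$ and $\chi'(x)\to0$. Rule (1) uses $g(t)$ only for $t\ge2$, so UCT is covered by extending $\chi$ linearly below $\log2$.

### 2.1 A deceptive quadratic

Let $\epsilon=1/(100k^2)$, and let $N$ be the least power of two with $N\ge1/\epsilon$. Put

$$u_j=N^{j-k-1}/3\quad(1\le j\le k+1),\qquad\theta=u_1^2 .$$

Let $A$ be the symmetric matrix of size $k+1$ with unit diagonal and

$$A_{jl}=\epsilon\quad(j\ne l,\ \ j,l\le k),\qquad A_{j,k+1}=\tfrac32\epsilon(j-2)\quad(j\le k).$$

In each row, the absolute values of the off-diagonal entries sum to at most $1/50$. The eigenvalues of $A$ therefore lie in $[0.98,1.02]$. Define

$$\ell_0(y)=(y-u)^\top A(y-u),\qquad y\in[-1,1]^{k+1},$$

and write $a(S)$ for the mean of $\ell_0$ on a box $S$. Let $V_j=[0,1]^j\times[-1,1]^{k+1-j}$. Cyclic bisection splits $V_{j-1}$ into $V_j$ and

$$S_j=[0,1]^{j-1}\times[-1,0]\times[-1,1]^{k+1-j}.$$

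**Lemma 1.** *For $1\le i\le k$:*

*(a) $\ell_0\ge0.98\,u_i^2$ on $S_i$.*

*(b) $a(V_i)\ge a(S_i)+4\theta$.*

*(c) A finite sequence of cyclic bisections leads from $S_i$ to a box on which $\ell_0\le u_{i+1}^2/8$. At each step, the mean of the retained half is smaller than that of the other half by at least $4\theta$.*

*Proof.* Part (a) follows from $|y_i-u_i|\ge u_i$.

Suppose a box with center $z$ is bisected along a side $j$ of length $w$. The mean of the upper half minus the mean of the lower half is $w\,(A(z-u))_j$. At the first bisection of a coordinate $j\le k$, we have $w=2$, $z_l=\pm\frac12$ for $l<j$, and $z_l=0$ for $l\ge j$. Since $u_{k+1}=1/3$ and $u_k\le\epsilon/3$,

$$(A(z-u))_j=\epsilon\sum_{l<j}z_l-\frac\epsilon2(j-2)-e_j,\qquad 0\le e_j=u_j+\epsilon\sum_{l\le k,\,l\ne j}u_l\le0.4\,\epsilon .$$

If all $z_l$ with $l<j$ are positive, this is at least $0.1\,\epsilon$. As $0.2\,\epsilon\ge4\theta$, (b) follows. If exactly one is negative, it is at most $-\epsilon/2$. Starting from $S_i$, we may therefore retain the upper halves of the coordinates $i+1,\dots,k$.

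At this point side $i$ has the form $[-w_i,0]$, and every other side $l$ contains $u_l$. We maintain this property until all sides have length $3u_i$, which is a power of two.

The side $j$ to be bisected is a longest side, of length $w\ge6u_i$. Hence $|z_l-u_l|\le w$ for all $l$. Also $|z_j-u_j|\ge w/6$. This is clear for $j=i$ and for the first bisection of coordinate $k+1$. In the other cases, $3u_j$ being a power of two, the relative position of $u_j$ in its side is at most $1/3$ or exactly $2/3$.

It follows that $(A(z-u))_j$ has the sign of $z_j-u_j$ and absolute value at least $w/6-w/50\ge w/7$. So the half nearer to $u_j$ has the smaller mean, by at least $w^2/7\ge4\theta$. On the final box $\|y-u\|_\infty\le4u_i$, which gives $\ell_0\le17(k+1)u_i^2\le u_{i+1}^2/8$. ∎

Call these $k+1$ coordinates *active*. After each of them insert at least $q$ *idle* coordinates, on which $\ell_0$ does not depend, to obtain $p$ coordinates in total. The number $q=O(k\log k)$ is fixed in Lemma 3.

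In the dyadic tree on $[-1,1]^p$, the *type* of a node is its projection on the active coordinates. We write $a_i$ for the mean of $\ell_0$ on a node $i$.

### 2.2 The search at one scale

Let $v$ be a cube of the original tree, at a depth divisible by $p$, and identify it with $[-1,1]^p$. For $M\ge1$, put

$$\omega=\sqrt{g(M)/M},\qquad\Gamma(\tau)=g(\tau M)/g(M).$$

Define $T_1,\dots,T_k$ by

$$\Gamma(T_1)=4,\qquad\Gamma(T_{j+1})=\sqrt{T_j}. \tag{3}$$

In a run of rule (1), call $(v,M)$ *$\eta$-good* if:

- **(G1)** $M\ge1/\eta$, and $|\log\Gamma(\tau)|\le\eta|\log\tau|$ for $\tau\ge\eta$.
- **(G2)** $|\ell/\omega-\ell_0|\le\eta$ on $v$.
- **(G3)** $|\xi_i(m)|\le\eta\omega(\sqrt{Mm}+m)$ for all $m$ and all nodes $i$ at most $1/\eta$ levels below $v$.

**Proposition 2.** *There are $\eta\in(0,\theta/2)$ and $C<\infty$, depending only on $k$ and $p$, with the following property. If $(v,M)$ is $\eta$-good and $m\le MT_k$, then at most $C(M+\sqrt{Mm})$ of the first $m$ visits to $v$ enter its child of type $V_1$.*

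This statement is deterministic. If it were false, there would be a sequence of counterexamples with $\eta\to0$ and $C\to\infty$. It therefore suffices to prove the bound, with some constant, eventually along any sequence of good pairs with $\eta\to0$. Fix such a sequence. In this subsection $o(\cdot)$ and $O(\cdot)$ refer to it and are uniform in time, and each node considered has a fixed position below $v$. By (G1), every $T_j$ tends to infinity and $\Gamma(\tau)\le1+\sqrt\tau$.

After $m$ visits, a node $i$ has *time* $\tau=m/M$, normalized total loss $Z_i(\tau)=R_i(m)/(\omega M)$, and normalized average loss $r_i=Z_i(\tau)/\tau$. By (G2), $0\le r_i\le L$, where $L=2(k+1)$. A node with children $1$ and $2$ satisfies $\tau=\tau_1+\tau_2+o(1)$ and $Z=Z_1+Z_2+o(1)$.

Suppose child $1$ is selected when $\tau_1\ge\eta$. Then child $2$ has been visited, and (1) and (G3) give

$$r_1-r_2\le\frac{\sqrt{\Gamma(\tau)}+\eta}{\sqrt{\tau_1}}-\frac{\sqrt{\Gamma(\tau)}-\eta}{\sqrt{\tau_2}}+2\eta .$$

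Since $\Gamma(\tau)\ge\eta^\eta\to1$ and $r_1-r_2\ge-L$, this implies $\tau_2^{-1/2}=O(\eta^{-1/2})$. All terms containing the factor $\eta$ are thus $o(1)$. At every such selection we obtain, in turn,

$$r_1-r_2\le\sqrt{\Gamma(\tau)}\,\big(\tau_1^{-1/2}-\tau_2^{-1/2}\big)+o(1), \tag{4}$$

$$\tau_2^{-1/2}\le\tau_1^{-1/2}+(r_2-r_1)_++o(1), \tag{5}$$

$$\tau_1/\tau_2\le(1+2L\sqrt{\tau_1})^2 . \tag{6}$$

We first show that the search never does noticeably worse than uniform sampling.

**Lemma 2.** *Every node $i$ satisfies $Z_i(\tau)\le a_i\tau+o(1)(1+\tau)$.*

*Proof.* Say that a node satisfies $U(\alpha)$ if $Z(\tau)\le\alpha\tau+o(1)(1+\tau)$. We claim that if the children satisfy $U(\alpha_1)$ and $U(\alpha_2)$, then the parent satisfies $U(\bar\alpha)$, where $\bar\alpha=(\alpha_1+\alpha_2)/2$.

Assume $\alpha_1\ge\alpha_2$. If $\tau_1\le\tau_2+2\eta$, then $\alpha_1\tau_1+\alpha_2\tau_2\le\bar\alpha\tau+o(1)$, as required. Otherwise, mark with primes the quantities at the last selection of child $1$. We have $\tau_1'=\tau_1-1/M\ge\tau_2'+\eta$, so (4) gives

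$$r_1'\le r_2'+o(1)\le\alpha_2+o(1)(1+1/\tau_2').$$

Multiplying by $\tau_1'$ and using (6) yields $Z_1\le\alpha_2\tau_1+o(1)(1+\tau_1)$. Since $\alpha_2\le\bar\alpha$, the claim follows.

By (G2), each node satisfies $U(\alpha)$ with $\alpha$ the maximum of $\ell_0$ on its cell. Starting any fixed number of levels below $i$, the claim shows that $i$ satisfies $U(\alpha)$ with $\alpha$ the corresponding upper Riemann sum. These sums converge to $a_i$. ∎

Conversely, the idle coordinates keep the search from doing better than uniform sampling for a long time.

**Lemma 3.** *For a suitable $q=O(k\log k)$, every child $i$ of an active split satisfies $Z_i(\tau)\ge(a_i-\theta)\tau-o(1)$ for $\tau\le\theta^{-2}$.*

*Proof.* Say that $i$ satisfies $D(e,T)$ if $Z_i(\tau)\ge(a_i-e)\tau-o(1)$ for $\tau\le T$. Choose $J=O(k\log(L/\theta))$ so that $J$ active splits reduce the oscillation of $\ell_0$ on any node to at most $\theta/2$. Put $\tau_*=(\theta/(6L^2J))^2$. Neither number depends on $q$.

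Consider a node with time $\tau\le\tau_*$. Applying (6) at the last selection of its more visited child gives

$$|\tau_1-\tau_2|\le6L\sqrt{\tau_*}\,\tau+o(1).$$

(If that selection had time below $\eta$, the bound is trivial.) Hence, if both children satisfy $D(e,\tau_*)$, the parent satisfies $D(e+3L^2\sqrt{\tau_*},\tau_*)$. At an idle split the two means are equal, and the parent satisfies $D(e,\tau_*)$ itself. Starting $J$ active splits below, we conclude that every node satisfies $D(\theta,\tau_*)$.

Now take an idle split whose children satisfy $D(\theta,T)$, for a constant $T\le\theta^{-2}$. Consider the first selection that takes a child, say child $1$, beyond time $T$. By (6), $\tau_2$ is then bounded away from zero. Lemma 2 and $D(\theta,T)$ give $r_2-r_1\le\theta+o(1)$, so by (5)

$$\tau_2^{-1/2}\le T^{-1/2}+\theta+o(1)\le2T^{-1/2}+o(1).$$

The parent's time is therefore at least $5T/4-o(1)$. Up to time $6T/5$ neither child exceeds time $T$, so the parent satisfies $D(\theta,6T/5)$.

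It suffices to take $q$ with $(6/5)^q\tau_*\ge\theta^{-2}$. Since $\log(1/\theta)=O(k\log k)$, we may take $q=O(k\log k)$. ∎

Say that a node *reaches* $\alpha\ge0$ if $Z(\tau)\le\alpha'\tau+O(1)$ for every fixed $\alpha'>\alpha$.

**Lemma 4.** *Consider an active split with $a_1\ge a_2+4\theta$.*

*(a) As long as $\tau\le T_1$, we have $\tau_1\le\theta^{-2}$.*

*(b) If child $2$ reaches $\alpha$, so does the parent. Moreover, for every fixed $\alpha'>\alpha$ and at all times,*

$$Z_1(\tau_1)\le\alpha'\tau_1+\sqrt{\Gamma(\tau)\tau_1}+O(1). \tag{7}$$

*Proof.* At the selection that takes child $1$ beyond time $\theta^{-2}$, (6) and Lemmas 2 and 3 give $r_1-r_2\ge3\theta-o(1)$. If $\tau\le T_1$, then $\Gamma(\tau)\le4$, and (4) gives $r_1-r_2\le2\theta+o(1)$. This contradiction proves (a).

Inequality (7) is trivial when $\tau_1\le\theta^{-2}+1$. Otherwise, by (a), child $2$ had time at least $T_1-O(1)$ at the last selection of child $1$. Since $T_1\to\infty$, its average loss was then at most $(\alpha+\alpha')/2+o(1)$. Now (4) gives (7). Adding the bound on $Z_2$ and using $\sqrt{\Gamma(\tau)\tau_1}=O(1+\tau^{3/4})$ shows that the parent reaches $\alpha$. ∎

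*Proof of Proposition 2.* A node on which $\ell_0\le\alpha$ reaches $\alpha$, and so does a node whose two children reach $\alpha$. Move backward along the sequence of boxes in Lemma 1(c), using Lemma 4(b) at the active splits. This shows that every node of type $S_j$ reaches $u_{j+1}^2/8$.

We prove by descending induction on $j=k,\dots,1$ that every node of type $V_{j-1}$ satisfies

$$Z(\tau)\ge\tfrac12u_j^2\tau-O(1)\qquad\text{for }\tau\le T_{k+1-j}. \tag{8}$$

This property passes through idle splits by addition. So consider an active split, with child $1$ of type $V_j$ and child $2$ of type $S_j$. Lemma 4 applies to it, by Lemma 1(b). It suffices to show that

$$\tau_1=O(1+\sqrt\tau)\qquad\text{for }\tau\le T_{k+1-j}, \tag{9}$$

because Lemma 1(a) then gives $Z(\tau)\ge(0.98u_j^2-\eta)(\tau-O(1+\sqrt\tau))$, which implies (8).

For $j=k$, (9) follows from Lemma 4(a). Let $j<k$. As long as $\tau_1\le T_{k-j}$, the induction hypothesis and (7), with $\alpha'=u_{j+1}^2/4$, give

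$$\tfrac14u_{j+1}^2\tau_1\le\sqrt{\Gamma(\tau)\tau_1}+O(1).$$

Hence $\tau_1=O(1+\Gamma(\tau))$. For $\tau\le T_{k+1-j}$, this bound is $O(\sqrt{T_{k-j}})$ by (3), and so is eventually below $T_{k-j}-1$. Since $\tau_1$ moves in steps of $1/M\le1$, it cannot leave $[0,T_{k-j}]$ during this period. The bound therefore holds throughout, which proves (9).

The proposition is (9) for $j=1$. ∎

### 2.3 Recurrence across scales

Fix $\eta$ as in Proposition 2. Let $\hat u\in\mathbb R^p$ be $u$ with zeros in the idle coordinates, and write $\ell_0(y)=Q_0(y-\hat u)$. Choose an open neighborhood $\mathcal U_0$ of the semidefinite form $Q_0$, and an open ball $\mathcal O$ around $\hat u$ with closure in $(-1,1)^p$, such that

$$|Q(y-y^*)-\ell_0(y)|\le\eta/2\qquad(Q\in\mathcal U_0,\ y^*\in\mathcal O,\ y\in[-1,1]^p).$$

Let $\mathcal U$ consist of the positive multiples of the positive definite members of $\mathcal U_0$.

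In the cube $v_{hp}$, the maximizer has coordinates $y_h^*=2(2^hx^*\bmod1)-\mathbf1$. The doubling map on the torus is ergodic. Hence, for $x^*$ in a set $\mathcal N$ of full measure, the set $\mathcal H=\{h:y_h^*\in\mathcal O\}$ has a positive asymptotic density. In particular, the ratio of consecutive elements of $\mathcal H$ tends to one.

Let $f$ have form $sQ$, with $s>0$ and $Q\in\mathcal U_0$, and let $g$ be admissible. Put $\omega_h=s4^{-h-1}$, and for large $h$ let $M_h$ solve $g(M_h)=\omega_h^2M_h$. Then $\log M_h\sim4h\log2$.

We check that, almost surely, $(v_{hp},M_h)$ is $\eta$-good for all large $h\in\mathcal H$. Condition (G1) follows from $\chi'\to0$. Condition (G2) holds because $\ell/\omega_h=Q(y-y_h^*)+o(1)$ on the cube. For (G3), apply Proposition 1 with $z=h$ to the boundedly many nodes concerned, and use the Borel–Cantelli lemma. The resulting bound implies (G3) for large $h$, since $g(M_h)\ge c\log M_h$ and therefore

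$$2\log(h\log_2(2m))\le O(\log h)+2\log_+(m/M_h)\le\eta^2g(M_h)\max(1,m/M_h).$$

Let $w_h$ be the child of $v_{hp}$ of type $V_1$. Outside $w_h$ we have $\ell\ge c_1\omega_h$, for a constant $c_1>0$. On the other child, this follows from Lemma 1(a) and (G2). Outside the cube, it holds because the distance to $x^*$ is at least a constant times $2^{-h}$, and $\ell(x)$ is at least a constant times $\|x-x^*\|^2$. By Proposition 2,

$$n_{w_h}\le C\big(M_h+\sqrt{M_hn}\big)\qquad\text{for } n\le M_hT_k, \tag{10}$$

where $T_k$ is computed with $M=M_h$. At most $hp+1$ rounds stop at a strict ancestor of $w_h$. So there is a constant $C_1$ such that, almost surely, for all large $h\in\mathcal H$,

$$\bar R_n\ge\tfrac12c_1\omega_hn\qquad\text{for } C_1M_h\le n\le M_hT_k . \tag{11}$$

*Proof of Theorem 1.* For UCT, $\Gamma(\tau)=1+\log\tau/\log M$ when $\tau\ge1$. Thus $T_1=M^3$ and $T_{j+1}=M^{\sqrt{T_j}-1}$. For large $M$ this gives $\sqrt{T_{j+1}}\ge\exp\sqrt{T_j}$, and hence $T_k\ge\exp^{(k-1)}(M)$.

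Given $n$, take the least $h\in\mathcal H$ with $M_h\ge\log^{(k-1)}n$. Then $M_h=(\log^{(k-1)}n)^{1+o(1)}$, so $n$ lies in the range of (11). The regret bound follows, since

$$\omega_h\ge M_h^{-1/2}=(\log^{(k-1)}n)^{-1/2-o(1)} .$$

At depth $hp+1$, the most visited branch has at least $n2^{-hp-1}-1=n^{1-o(1)}$ visits. By (10), $w_h$ has at most $n^{1/2+o(1)}$. The recommended cell therefore lies outside $w_h$, where $\ell\ge c_1\omega_h$. ∎

**Remark 1.** The forms in $\mathcal U$ are ill-conditioned, and the proof gives no explicit round from which the bound holds. On the other hand, $f$ is fixed, the set $\mathcal U$ does not depend on $c$, and the slow phase never ends.

## 3 Upper regret bound for smooth trees

We return to an arbitrary binary tree. Let $\Delta_d=\inf_{s_d}\ell$ be the gap of the branch that leaves the optimal one at depth $d$.

**Smoothness assumption.** There are a nonincreasing sequence $\delta_d\le\delta\gamma^d$, with $0<\gamma<1$, and an integer $\kappa$, such that for every $d$

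$$\ell\le\delta_d\ \text{ on } v_d,\qquad\#\{1\le j\le d:\ \Delta_j<2\delta_d\}\le\kappa .$$

The first condition is the exponential smoothness of [CM07], required only along the optimal branch. The second says that at most $\kappa$ side branches are still competitive at any depth. The algorithm knows none of these quantities.

The assumption holds for every problem of near-optimality dimension zero [GVM15, BGV19]. By this we mean that, with $\delta_d=\delta\gamma^d$, the first condition holds and a bounded number of cells of depth $d$ have gap at most $2\delta_d$. Indeed, each competitive branch contains a different such cell. In particular, it holds on the dyadic tree, in any dimension, whenever $\ell(x)\asymp\|x-x^*\|^\alpha$ for some $\alpha>0$. This includes all locally quadratic functions.

We allow a general confidence term. Let $\phi\ge0$ and $\Lambda\ge1$. When the parent has $t\ge2$ visits, we require

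$$\phi(t,n_j)\le B_j-X_j\le\Lambda\phi(t,n_j)\ \text{ if } n_j\ge1,\qquad B_j\ge\phi(t,1)\ \text{ if } n_j=0. \tag{12}$$

Fix $\beta\in(0,1)$. For a depth $H\ge1$, let

$$\nu(m)=\sqrt{2m\log(4H\log_2(2m)/\beta)} .$$

Let $W$ be the least positive integer such that $\delta_{j+W}\le\max(\delta_H,\Delta_j/2)$ for all $1\le j\le H$. Note that $W\le H$. For a nondecreasing function $F\ge0$, define

$$\mathcal DF(t)=\max_{1\le m<t}\Big[\min\Big\{1,\frac{F(m)+\nu(m)}m\Big\}-\phi(t,m)\Big]_+,$$

$$\Phi F(n)=1+\nu(n)+\max_{2\le t\le n}\Big(t\,\mathcal DF(t)+\Lambda\max_{1\le m<t}m\phi(t,m)\Big),$$

with empty maxima equal to zero. The $B$ values need not be true upper bounds, and $\mathcal DF$ measures how far they can fall short at a node whose regret is at most $F$. Finally, set

$$F_0=0,\qquad F_{r+1}=3W\,\Phi F_r .$$

Since $\Phi$ is monotone, $F_r(n)$ is nondecreasing in both $r$ and $n$.

**Theorem 2.** *Under the smoothness assumption and (12), with probability at least $1-\beta$, for all $n\ge1$ and $H\ge1$,*

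$$\bar R_n\le\delta_Hn+3H\,\Phi F_\kappa(n).$$

The operator $\Phi$ is applied only $\kappa+1$ times, however large $H$ is.

*Proof.* Apply Proposition 1 to $v_d$ and $s_d$ with $z=4d/\beta$, for all $d\ge1$. With probability at least $1-\beta$, for every $H$, these nodes satisfy $|\xi(m)|\le\nu(m)$ for all $m$ and all $d\le H$. We work on this event.

We first bound the loss in a side branch. Suppose that $d\le H$, $\lambda\ge0$, and $R_{v_d}(m)\le\lambda m+F(m)$ for all $m$. Then, once $v_{d-1}$ has been visited,

$$R_{s_d}(n_{s_d})\le\lambda n_{s_d}+\Phi F(n_{v_{d-1}}). \tag{13}$$

This is clear if $n_{s_d}\le1$. Otherwise, consider the last selection of $s_d$, when it had $m=n_{s_d}-1$ visits and its parent had $t\le n_{v_{d-1}}$. At that time

$$B_{v_d}\ge\mu^*-\lambda-\mathcal DF(t).$$

If $v_d$ had been visited, this follows from the hypothesis and from $\mu^*-X_{v_d}\le1$. If not, it follows from $\phi(t,1)\ge1-\mathcal DF(t)$, which holds because $\nu(1)\ge1$. Since $B_{s_d}\ge B_{v_d}$,

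$$R_{s_d}(m)+\xi_{s_d}(m)\le m\big(\lambda+\mathcal DF(t)+\Lambda\phi(t,m)\big).$$

The last visit adds at most one, which proves (13).

Now let $r(d,\lambda)=\#\{1\le j\le d:\Delta_j\le2\lambda\}$. We prove by descending induction on $d=H,\dots,1$ that, for all $\lambda\ge\max(\delta_H,\Delta_d/2)$ and all $m$,

$$R_{v_d}(m)\le\lambda m+F_{(\kappa+1-r(d,\lambda))_+}(m). \tag{14}$$

This is trivial if $\delta_d\le\lambda$, and in particular if $d=H$. Otherwise $\lambda<\delta_d$, and the smoothness assumption gives $r:=r(d,\lambda)\le\kappa$.

Let $h$ be the least depth with $\delta_h\le\lambda$, so that $d<h\le\min(H,d+W)$. Among the first $m$ visits to $v_d$, at most $h-d$ stop at one of $v_d,\dots,v_{h-1}$. Those that enter $v_h$ lose at most $\lambda$ each. Every other visit enters some $s_j$ with $d<j\le h$.

For such a $j$, put $\lambda_j=\max(\lambda,\Delta_j/2)$. The count $r(j,\lambda_j)$ includes $j$ and every index counted by $r$, so it is at least $r+1$. The induction hypothesis and (13) therefore give

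$$R_{s_j}(n_{s_j})\le\lambda_jn_{s_j}+\Phi F_{\kappa-r}(m).$$

If $\lambda_j\ne\lambda$, then $\lambda_jn_{s_j}=\Delta_jn_{s_j}/2$ is at most half of the left side. So in both cases

$$R_{s_j}(n_{s_j})\le\lambda n_{s_j}+2\Phi F_{\kappa-r}(m).$$

Summing all contributions and using $\Phi F\ge1$, we obtain

$$R_{v_d}(m)\le\lambda m+3(h-d)\,\Phi F_{\kappa-r}(m).$$

Since $h-d\le W$, this proves (14). The same computation at $d=0$, with $\lambda=\delta_H$, $r=0$ and $h\le H$, proves the theorem. ∎

As a first consequence, the iterated logarithm of Theorem 1 is the right type of rate for UCT.

**Corollary 1.** *Under the smoothness assumption, UCT almost surely satisfies $\bar R_n=O\big(n(\log^{(\kappa+1)}n)^{-1/4}\big)$.*

*Proof.* Let $\mathrm{lg}_r$ be the $r$-th iterate of $t\mapsto1+\log t$ on $[1,\infty)$. Both $\mathrm{lg}_r(t)$ and $t/\mathrm{lg}_r(t)$ are nondecreasing. Constants below do not depend on $H$ or $t$.

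For $\phi(t,m)=\sqrt{c\log t/m}$, the terms of $\Phi F(t)$ not involving $\mathcal DF$ are $O(Ht^{2/3})$. The bracket in $\mathcal DF(t)$ vanishes unless $m>c\log t$. In that case $\mathrm{lg}_r(m)$ is at least a constant times $\mathrm{lg}_{r+1}(t)$. By induction on $r$,

$$\Phi F_r(t)=O\big(H^{r+1}\,t\,\mathrm{lg}_{r+1}(t)^{-1/3}\big).$$

Apply Theorem 2 with $H=1+\lceil\log\mathrm{lg}_{\kappa+1}(n)/\log(1/\gamma)\rceil$, and let $\beta\to0$. ∎

Thus, on each locally quadratic function, the average regret of UCT is eventually below the reciprocal of some iterated logarithm, and no fixed number of iterations serves for all of them.

## 4 AlphaZero's confidence term

We now take

$$\phi(t,m)=G(t)/m^b,\qquad 0<b\le1,$$

and assume that $\Psi(t)=t^{1-b}G(t)$ is at least $c_0\sqrt t$ for $t\ge1$, with $0<c_0\le1$. Given $n$, let $H=O(\log n)$ be the least positive integer with $\delta_H\le1/n$. Let $W\le H$ be as in Section 3, and put

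$$\sigma=c_0^{-1}\sqrt{2\log(4H\log_2(2n)/\beta)} .$$

**Theorem 3.** *Under the smoothness assumption and (12), the following holds with probability at least $1-\beta$. For every $n\ge1$ and every $a\in(0,b/2]$ such that $G(t)/t^a$ is nondecreasing on $[1,n]$,*

$$\bar R_n\le1+H\,(13\Lambda W\sigma)^{(b/a)^{\kappa+1}}\,\Psi(n).$$

*Proof.* On $[1,n]$, the function $\Psi$ is nondecreasing and $1\le\nu\le\sigma\Psi$. Suppose $F\le K\Psi$ there, and put $K'=K+\sigma\ge1$. The expression in brackets in $\mathcal DF(t)$ is at most $(K'G(m)-G(t))/m^b$. It can be positive only if $(t/m)^a<K'$, and it is then at most

$$\frac{K'G(m)}{m^b}\le K'\Big(\frac tm\Big)^{b-a}\frac{G(t)}{t^b}\le(K')^{b/a}\,\frac{\Psi(t)}t .$$

Also $m\phi(t,m)\le\Psi(t)$. Hence, on $[1,n]$,

$$\Phi F\le\big(2\sigma+\Lambda+(K+\sigma)^{b/a}\big)\Psi .$$

It follows that $F_r\le K_r\Psi$ on $[1,n]$, with $K_0=0$ and

$$K_{r+1}+\sigma\le13\Lambda W(K_r+\sigma)^{b/a}.$$

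Since $b/a\ge2$, the numbers $E_r=13\Lambda W(K_r+\sigma)$ satisfy $E_{r+1}\le E_r^{b/a}$. Theorem 2 gives $\bar R_n\le1+HF_{\kappa+1}(n)\le1+HE_{\kappa+1}\Psi(n)$, and the result follows. ∎

**Corollary 2.** *Consider AlphaZero's rule (2), with any $c>0$.*

*(a) Under the smoothness assumption, with probability at least $1-\beta$, for all $n\ge2$,*

$$\bar R_n\le C\sqrt n\,\big(\log(n/\beta)\big)^{1+3\cdot2^\kappa},$$

*where $C$ depends only on $\delta,\gamma,\kappa,c$ and $P_{\min}$.*

*(b) On the dyadic tree in any dimension, for almost every $x^*$ and every locally quadratic $f$ with maximizer $x^*$, almost surely*

$$\bar R_n\le\sqrt n\,(\log n)^{1+o(1)} .$$

*Proof.* Rule (2) satisfies (12) with $b=1$, $G(t)=\frac12cP_{\min}\sqrt t$ and $\Lambda=2/P_{\min}$. Theorem 3 with $a=1/2$ gives (a).

For (b), the Borel–Cantelli lemma shows that almost every $x^*$ has the following property: for all $h\ge1$, each of its coordinates is at distance at least a constant times $2^{-h}h^{-2}$ from $2^{-h}\mathbb Z$. Then $\Delta_j$ is at least a constant times $4^{-j/p}j^{-4}$, while we may take $\delta_d=O(4^{-d/p})$. Hence $W=O(\log H)=O(\log\log n)$. Also $\sigma=O(\sqrt{\log\log n})$ for fixed $\beta$. Apply Theorem 3 and let $\beta\to0$. ∎

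On the quadratics of Theorem 1, for almost every position of the maximum, replacing (1) by (2) therefore takes the regret from at least $n/\log^{(k-1)}n$ to at most $\sqrt n\,(\log n)^{1+o(1)}$.

**Remark 2.** Theorem 3 also covers rule (1) with $g(t)=t^\alpha$ and $0<\alpha\le1/2$, for which it gives $\tilde O(n^{(1+\alpha)/2})$. In particular, the square root sequence introduced in [CM07] has regret $\tilde O(n^{3/4})$ under the smoothness assumption.

## 5 Slowly growing confidence sequences

By Remark 2, a polynomial sequence $g$ adapts, with a polynomial cost in the bound. The next result says exactly which admissible sequences attain the exponent $1/2$. There is no intermediate worst-case exponent.

**Theorem 4.** *Consider rule (1) with an admissible $g$.*

*(a) If*

$$\lim_{t\to\infty}\frac{\log\log g(t)}{\log\log t}=1, \tag{15}$$

*then $\bar R_n\le n^{1/2+o(1)}$ almost surely, on every problem satisfying the smoothness assumption.*

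*(b) If (15) fails, there is a $k$ such that, for all the corresponding functions of Theorem 1, almost surely*

$$\limsup_{n\to\infty}\frac{\log\bar R_n}{\log n}=1 .$$

*Proof.* (a) Condition (15) says that $\chi(x)=x^{1-o(1)}$. By concavity,

$$\chi'(x)\ge\frac{\chi(x^2)-\chi(x)}{x^2}=x^{-o(1)} .$$

For large $n$, apply Theorem 3 with $G=\sqrt g$, $b=1/2$ and $a=\chi'(\log n)/2$. Concavity ensures that $G(t)/t^a$ is nondecreasing on $[1,n]$. We have $b/a=(\log n)^{o(1)}$ and $\log(13\Lambda W\sigma)=O(\log\log n)$. The factor multiplying $\Psi(n)$ is thus $\exp((\log n)^{o(1)})=n^{o(1)}$. Finally, $\Psi(n)=\sqrt{ng(n)}=n^{1/2+o(1)}$. Let $\beta\to0$.

(b) Since $\chi(x)=o(x)$, failure of (15) gives $\zeta\in(0,1/2)$ and an unbounded set of numbers $x$ with $\chi(x)\le x^{1-2\zeta}$. For large $x$ in this set,

$$\chi'(x)\le\frac{\chi(x)-\chi(0)}x\le x^{-\zeta}.$$

Fix $k>1/\zeta$, and take the least $h\in\mathcal H$ with $\log M_h\ge x$. Then $\log M_h\sim x$. By concavity, $\log\Gamma(\tau)\le x^{-\zeta}\log\tau$ for $\tau\ge1$. So (3) gives

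$$\log T_1\ge x^\zeta,\qquad\log T_{j+1}\ge\tfrac12x^\zeta\log T_j .$$

Therefore $\log T_k\ge2^{-k}x^{k\zeta}$, which grows faster than $x$. At $n=\lfloor M_hT_k\rfloor$ we have $\log(1/\omega_h)=O(x)=o(\log n)$. Inequality (11) now gives $\bar R_n\ge n^{1-o(1)}$. ∎

**Remark 3.** Every sequence $(\log t)^\alpha$ with $\alpha\ge1$ fails, and so does $\exp((\log t)^\alpha)$ for every $0<\alpha<1$. The choice $\chi(x)=\int_0^x du/\log(e+u)$, for which $g(t)=t^{(1+o(1))/\log\log t}$, succeeds.

## 6 Conclusion

Tree search with averaged rewards can adapt to unknown smoothness without a smoothness term, and without $B$ values that are true upper bounds. What matters is how quickly a neglected child regains visits as its parent's count grows. With AlphaZero's rule, each competing branch at worst squares a polylogarithmic factor. With UCT, each can cost an exponential, and on a concave quadratic such branches recur at a positive fraction of all scales.

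Several questions remain. We do not know the smallest dimension in which UCT fails on a quadratic, or whether it fails on well-conditioned ones. The upper bounds do not cover problems with an unbounded number of competing branches, and they do not cover minimax trees.
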